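# Can Anyone Hear Me? The Exact Regret of Cooperative Bandits with Shareable Arms of Unknown Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ players who share $K\ge M$ arms of unknown capacity. An overloaded arm pays nothing, and each player sees only her own reward. Hu and Pacchiano (2025) proved a regret bound of order $MK^3\log(TMK)/\Delta$ for this problem and left lower bounds open. We determine the optimal coefficient of $\log T$ exactly, on every Bernoulli instance with distinct means in $(0,1)$. It is the value of a linear program with constraints for every coalition of players. The lower bound covers all consistent protocols, and one deterministic protocol attains it. The constant strictly exceeds the centralized one whenever the optimal allocation uses a single arm or shares an arm other than the best, and the ratio can reach $M$. A second protocol, with polynomial overhead, improves the bound of Hu and Pacchiano at every horizon.

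## 1 INTRODUCTION

In a cooperative multi-player bandit, several learners must spread themselves over a common set of arms without talking to each other. When every arm holds one player, deliberate collisions give them a way to send messages. When capacities are unknown, they do not know how many players it takes to cause a collision, or whether a collision is possible at all.

We work in the MMAB-SAX model of Hu and Pacchiano (2025). Arm $\nu\in[K]$ has a reward distribution $\mathcal D_\nu$ with mean $\mu_\nu$, and a capacity $C_\nu$. Capacities above $M$ behave like $M$, so we take $C_\nu\in[M]$. In round $t$, player $p$ pulls arm $a_t^p$. We call $a\in[K]^M$ a *profile* and write $\psi_\nu(a)$ for the *load* of arm $\nu$, the number of players on it. If $\psi_\nu(a_t)\le C_\nu$, these players receive independent draws from $\mathcal D_\nu$. Otherwise they all receive zero. Player $p$ observes her reward $r_t^p$ and nothing else.

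For $\theta=(\mu,C)$, define the mean reward of a player, the gap of a profile and the pseudo-regret by

$$
m_\theta^p(a)=\mu_{a^p}\mathbf 1\{\psi_{a^p}(a)\le C_{a^p}\},\qquad
g_\theta(a)=\max_{a'}\sum_p m_\theta^p(a')-\sum_p m_\theta^p(a),\qquad
\mathcal R_T=\sum_{t=1}^T g_\theta(a_t).
$$

**Assumption 1.1.** Rewards lie in $[0,1]$, the means are distinct, and $K\ge M\ge2$.

When discussing a fixed true instance, we label the arms so that $\mu_1>\dots>\mu_K$. The players do not know this order. Let $V$ be the least integer with $C_1+\dots+C_V\ge M$, and let $\Delta=\min_{\nu\ne V}|\mu_\nu-\mu_V|$.

Theorem 5.1 of Hu and Pacchiano states that their algorithm A-CAPELLA has, with high probability,

$$
\mathcal R_T=O\!\left(\frac{K^2M\max(M,K-V)}{\Delta}\log(TMK)\right). \tag{1}
$$

Since $V\le M$, the coefficient in (1) is of order $MK^3/\Delta$. We replace it by the best possible coefficient.

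The answer differs from the centralized one for the following reason. A player who hears no objection learns something only if an objection could have reached her. If the capacities are larger than a coalition believes, the other players may be too few to overload its arms. Every coalition must therefore collect its own evidence against the instances in which it could not be warned and the others could not make up for its mistake. We prove that these requirements are necessary and sufficient.

## 2 RELATED WORK

The centralized theory is due to Lai and Robbins (1985), Anantharam et al. (1987) and Graves and Lai (1997). Our lower bound adapts their change of measure to the observations of a coalition.

For unit capacities with collision sensing, Boursier and Perchet (2019) showed that forced collisions circumvent earlier decentralized lower bounds, and Wang et al. (2020) attained the centralized constant. Without sensing, Huang et al. (2022) and Pacchiano et al. (2023) obtained logarithmic regret by signaling on an arm of large mean. Liu and Sellke (2022) proved lower bounds for players who cannot communicate. Gan (2026) obtained square-root regret for adversarial rewards without sensing. All these works take the capacities to be known and equal to one.

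Unknown capacities were studied by Wang et al. (2022a,b) and Li et al. (2025). In their models an overloaded arm still pays up to its capacity, and there is either a central controller or explicit feedback about sharing. For MMAB-SAX, (1) is the best instance-dependent bound that we know of. Table 1 compares it with our results.

**Table 1.** Coefficient of the logarithm. Here $\chi=1$ if $V\ge2$, and $\chi=M$ if $V=1$.

| Result | Coefficient | Range |
|---|---|---|
| Hu and Pacchiano (2025) | $O(MK^3/\Delta)$ | all $T$ |
| Theorem 5.3 | $O\big(\chi K/\Delta+KM^2(\log M+\log^2(2/\Delta))\big)$ | all $T$ |
| Theorem 5.1 | exactly $c^*(\theta)$, upper and lower bound | $T\to\infty$ |

We borrow several devices. Guessing an answer and then verifying it follows Karnin (2016). Solving a lower-bound program at an estimate, with a fallback in case the estimate is wrong, follows Lattimore and Szepesvári (2017). Vetoing a proposal by occupying an arm comes from Huang et al. (2022). Our finite-time protocol follows Hu and Pacchiano in first finding a communication arm and its capacity, and in letting the players learn separately if there is none. The new ingredients are the coalition program, its lower bound, and a verification scheme that meets all its constraints without requiring the players to agree.

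## 3 ASSUMPTIONS & NOTATIONS

**Assumption 3.1 (Shared knowledge).** As in Hu and Pacchiano (2025), the players know $K$, $M$, $T$, their own indices and a common labeling of the arms. They fix a protocol before play.

Let $\Theta$ be the set of pairs $(\mu,C)$ with distinct means in $(0,1)$ and $C\in[M]^K$. A protocol is *consistent* if $\mathbb E\mathcal R_T=o(T^\alpha)$ for every $\alpha>0$ on every Bernoulli instance in $\Theta$. It may depend on $T$ and use private or shared randomness. We write $\mathrm{kl}$ for the Bernoulli relative entropy, and $\mathbf M=(M,\dots,M)$.

All optimal profiles have the same load vector $\psi^*(\theta)$. It fills arms $1,\dots,V-1$ and puts the remaining players on arm $V$. Let $b(\theta)$ be the optimal profile that seats the players in index order, starting from the best arm. Both objects depend only on $C$ and the ranking of the means.

For $S\subseteq[M]$, let $\psi^S_\nu(a)$ count the members of $S$ on arm $\nu$. For $p\in S$, let

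$$
m_\theta^{p,S}(a)=\mu_{a^p}\mathbf 1\{\psi^S_{a^p}(a)\le C_{a^p}\}.
$$

This is the mean reward that $p$ would receive if the players outside $S$ were absent.

**Definition 3.2 (Trap).** Let $\theta\in\Theta$ and $b=b(\theta)$. A *trap* for $\theta$ is a pair $(S,\theta')$, with $\emptyset\ne S\subseteq[M]$ and $\theta'=(\mu',C')\in\Theta$, such that

- **(T1)** $C'_\nu\ge\min\{|S|,C_\nu\}+M-|S|$ for every $\nu$;
- **(T2)** $\psi^S_\nu(b)>\psi^*_\nu(\theta')$ for some $\nu$.

The trap is *hidden* if $\mu'_\nu=\mu_\nu$ whenever $\psi^*_\nu(\theta)>0$.

By (T1), the outsiders cannot overload an arm that $S$ is using within the capacity $C_\nu$. By (T2), the seats of $S$ in $b$ cannot be completed to an optimal profile for $\theta'$. The right side of (T1) equals $\min\{M,C_\nu+M-|S|\}$. Hence (T1) implies $C'\ge C$, and enlarging $S$ preserves both conditions.

**Definition 3.3 (Coalition program).** For a trap, put

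$$
D_{S,\theta'}(a)=\sum_{p\in S}\mathrm{kl}\big(m^p_\theta(a),\,m^{p,S}_{\theta'}(a)\big),
$$

which is finite because $C'\ge C$. With $\eta$ ranging over nonnegative weights on profiles, define

$$
c^*(\theta)=\inf\Big\{\sum_a\eta_a g_\theta(a)\ :\ \sum_a\eta_aD_{S,\theta'}(a)\ge1\text{ for every hidden trap }(S,\theta')\Big\}. \tag{2}
$$

We call the objective the *cost* of $\eta$. By symmetry among the players, using another optimal profile as $b$ gives the same value. Keeping only $S=[M]$ gives the centralized program of Graves and Lai.

**Concentration.** We realize the rewards through independent variables $X^p_{\nu,t}\sim\mathcal D_\nu$. Player $p$ receives $X^p_{\nu,t}$ if she pulls $\nu$ in round $t$ and the arm is not overloaded. Put $\mathrm{kl}_\rho(x,y)=\inf\{\mathrm{kl}(z,y):z\in[0,1],\,|z-x|\le\rho\}$. If $\bar X$ is the average of $n$ independent $[0,1]$-valued variables of mean $y$, then Hoeffding (1963, Theorem 1) gives

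$$
\mathbb P(|\bar X-x|\le\rho)\le e^{-n\,\mathrm{kl}_\rho(x,y)},\qquad
\mathbb P(|\bar X-y|>\rho)\le2e^{-2n\rho^2}. \tag{3}
$$

## 4 ALGORITHM OVERVIEW

Our main protocol, CHORUS, has three phases. In Phase 1 each player adopts a hypothesis about the instance, at a cost of $o(\log T)$. In Phase 2 she tests it. A player whose hypothesis has survived so far is a *believer*, and every other player is a *skeptic*. In Phase 3 the believers keep their seats and the skeptics fill the best remaining ones.

**Theorem 4.1 (Simplified).** *On every Bernoulli instance $\theta\in\Theta$, CHORUS has expected regret $(c^*(\theta)+o(1))\log T$. No consistent protocol has a smaller coefficient.*

For $T\ge3$ the parameters are

$$
s=\lceil\log\log T\rceil,\quad \varepsilon=1/s,\quad \tau=(\log T)/s,\quad w=\lceil\sqrt{\log T}\rceil,\quad W=\lceil\log^2T\rceil .
$$

**Hypotheses and plans.** A *plan* for $h=(\mu^h,C^h)\in\Theta$ is a family of integers $N_a\in[w,W]$, one for each profile, such that

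$$
\sum_aN_a\sum_{p\in S}\mathrm{kl}_{4\varepsilon}\big(m_h^p(a),m_{\theta'}^{p,S}(a)\big)\ge\tau
\quad\text{for every trap }(S,\theta')\text{ for }h, \tag{4}
$$

hidden or not. Let $\mathcal H$ be the set of $h\in\Theta$ that have a plan and whose means are multiples of $\varepsilon$. Then $|\mathcal H|\le(sM)^K$. Before play, the players order $\mathcal H$ and fix, for each $h\in\mathcal H$, a plan $N^h$ minimizing $\sum_aN_ag_h(a)$.

**Votes.** In a *vote on $h$*, each player knows whether she is a supporter. There is one window of $w$ rounds for each arm $\nu$ and each set $G\subseteq[M]$ of size $C^h_\nu$. In this window, the supporters in $G$ and all non-supporters pull $\nu$, and the remaining players pull another arm. A supporter *approves* if she receives a positive reward in every window whose set $G$ contains her.

**Lemma 4.2.** *Let $A$ be the set of supporters in a vote on $h$. If some supporter approves, then the true capacities satisfy*

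$$
C_\nu\ge\min\{|A|,C^h_\nu\}+M-|A|\qquad\text{for all }\nu .
$$

*Proof.* Choose $G$ containing the approving player, with $|G\cap A|=\min\{|A|,C_\nu^h\}$. The right side is the load of $\nu$ in the window $(\nu,G)$, and that window produced a positive reward. ∎

### 4.1 Phase 1: Adopting a Hypothesis

1. Every profile is played for $w$ consecutive rounds. Player $p$ *likes* $h$ if, for every $a$, her average reward under $a$ is within $2\varepsilon$ of $m_h^p(a)$.
2. *First vote.* The players vote on each $h\in\mathcal H$, supporting the hypotheses they like. Each player adopts the first hypothesis that she approves, if there is one.
3. *Second vote.* They vote on each $h$ again, supporting only the hypothesis they adopted. A player who approves becomes a believer in that hypothesis. All others become skeptics.

### 4.2 Phase 2: Testing

Each $h\in\mathcal H$ in turn receives a block of $s+M$ *drills*. A drill runs through all profiles, spending $N^h_a$ consecutive rounds on $a$. During these rounds:

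- a believer $p$ in $h$ pulls $a^p$;
- a believer $p$ in another hypothesis $h'$ pulls $b^p(h')$;
- a skeptic $p$ pulls an arm outside $\{a^q:q\ne p\}$, which exists because $K\ge M$.

A believer in $h$ *passes* the drill if, for every $a$, her average over these $N_a^h$ rounds is within $4\varepsilon$ of $m^p_h(a)$. If she fails, she becomes a skeptic at the end of the drill.

*Third vote.* After all blocks, the players vote on each $h$, with its current believers as supporters. Believers who do not approve become skeptics.

### 4.3 Phase 3: Seating

From now on, a believer $p$ in $h$ always pulls $b^p(h)$. The skeptics choose seats by serial dictatorship. For $p=1,\dots,M$ in turn, there is one window of $W$ rounds for each arm $\nu$. If $p$ is a skeptic, she pulls $\nu$ in that window. Skeptics of larger index pull another arm. After her $K$ windows, skeptic $p$ settles permanently on the arm that gave her the largest average.

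## 5 REGRET ANALYSIS

The third vote ties the protocol to the program. By Lemma 4.2, a set of believers can retain a member only if it satisfies (T1). If it also satisfies (T2), it is in a trap, and it survives the drills with probability about $1/T$ at most. If (T2) fails, its seats are compatible with an optimal profile, which the skeptics complete. Appendix A makes this precise and handles players who believe different hypotheses.

**Theorem 5.1 (Exact regret constant).** *Let $\theta\in\Theta$.*

1. *With Bernoulli rewards, every consistent protocol satisfies $\liminf_{T\to\infty}\mathbb E\mathcal R_T/\log T\ge c^*(\theta)$.*
2. *With any reward distributions on $[0,1]$ having these means, CHORUS satisfies $\limsup_{T\to\infty}\mathbb E\mathcal R_T/\log T\le c^*(\theta)$.*

To describe the size of $c^*$, put

$$
\ell_\nu=\log\frac1{1-\mu_\nu},\qquad
L=\sum_{\nu>V}\frac{\mu_V-\mu_\nu}{\mathrm{kl}(\mu_\nu,\mu_V)},\qquad
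c_{\rm cen}=L+\sum_{\nu<V}\frac{C_\nu\mu_\nu+\mu_V}{(C_\nu+1)\ell_\nu}.
$$

**Theorem 5.2 (The price of decentralization).** *For $\theta\in\Theta$, the centralized program has value $c_{\rm cen}$, and the following hold.*

1. *If $V\ge2$, then*
$$c_{\rm cen}+(M-C_1-V+1)\frac{\mu_V}{\ell_1}\ \le\ c^*\ \le\ L+M .$$
2. *If $C=\mathbf M$, then $c^*=ML=Mc_{\rm cen}$.*
3. *If $V=1$ and $C\ne\mathbf M$, let $\lambda=\max\{\mu_\nu:C_\nu<M\}$. Then*
$$c_{\rm cen}+(M-1)\frac{\mu_1}{\ell_1}\ \le\ c^*\ \le\ \min\Big\{ML,\ L+\frac{3M\mu_1}{\lambda}\Big\}.$$
*When $\mu_1\le1/2$, this upper bound is tight up to a universal factor.*

In part 1, the factor $M-C_1-V+1$ is positive exactly when the optimal allocation puts two or more players on an arm other than the best. By Pinsker's inequality, $L\le\frac12\sum_{\nu>V}(\mu_V-\mu_\nu)^{-1}$. Thus the inverse of the gap $\mu_{V-1}-\mu_V$, which appears in (1), is not needed in the coefficient of $\log T$.

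The $o(\log T)$ term of CHORUS depends on the instance and is at least exponential in $K$ and $M$. Appendix B gives a separate deterministic protocol, PRESTO, with a guarantee at all horizons.

**Theorem 5.3 (Finite-time bound).** *Let $\delta\in(0,1)$. Let $\chi=1$ if $V\ge2$, and $\chi=M$ otherwise. Under Assumptions 1.1 and 3.1, with probability at least $1-\delta$, PRESTO has*

$$
\mathcal R_T=O\!\left(\Big[\frac{\chi K}{\Delta}+KM^2\Big(\log M+\log^2\frac2\Delta\Big)\Big]\log\frac{TMK}{\delta}\right),
$$

*where the implied constant is universal.*

Take $\delta=1/(T^2MK^2)$, as in (1). The term proportional to $1/\Delta$ improves on (1) by a factor of order $MK^2$ when $V\ge2$, and $K^2$ when $V=1$. Theorems 5.1 and 5.2, applied to means near $1/2$ whose distances from $\mu_V$ are all of order $\Delta$, show that this term is optimal in the worst case. The whole bracket is $O(KM^2\log M/\Delta)$, so it improves on (1) by a factor of order at least $K/\log K$ on every instance.

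## 6 CONCLUSION

We have determined the optimal asymptotic regret of MMAB-SAX with Bernoulli rewards. Unknown capacities give decentralization a cost of order $\log T$, even when players may signal freely through collisions, because they must verify that a signal could reach them. We do not know whether a single protocol with polynomial overhead can satisfy both Theorem 5.1 and Theorem 5.3. The exact constant also remains open when $K<M$, or when the players know neither $M$ nor their indices.

## References

- V. Anantharam, P. Varaiya and J. Walrand (1987). Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Trans. Automatic Control*.
- E. Boursier and V. Perchet (2019). SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*.
- C. Gan (2026). Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688.
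- T. Graves and T. L. Lai (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- X. Hu and A. Pacchiano (2025). Meet me at the arm: The cooperative multi-armed bandits problem with shareable arms. arXiv:2506.10127.
- W. Huang, R. Combes and C. Trinh (2022). Towards optimal algorithms for multi-player bandits without collision sensing information. *COLT*.
- Z. Karnin (2016). Verification based solution for structured MAB problems. *NIPS*.
- T. L. Lai and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*
- T. Lattimore and C. Szepesvári (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- H. Li, H. Xie and D. Lian (2025). Multi-play multi-armed bandits with shareable arm capacities revisited: Settling scarce capacity. *ACML*.
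- A. Liu and M. Sellke (2022). The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication. *COLT*.
- A. Pacchiano, P. Bartlett and M. Jordan (2023). An instance-dependent analysis for the cooperative multi-player multi-armed bandit. *ALT*.
- P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra and A. Russo (2020). Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*.
- X. Wang, H. Xie and J. C. S. Lui (2022a). Multi-player multi-armed bandits with finite shareable resources arms. *IJCAI*.
- X. Wang, H. Xie and J. C. S. Lui (2022b). Multiple-play stochastic bandits with shareable finite-capacity arms. *ICML*.

# Supplementary Materials

## A TECHNICAL APPENDICES

In this appendix $K$, $M$ and $\theta$ are fixed, and implied constants may depend on them.

### A.1 The lower bound

Write $f(r\mid x)=x^r(1-x)^{1-r}$ for $r\in\{0,1\}$.

**Lemma A.1.** *Let $(S,\theta')$ satisfy (T1). Let $\mathbb P$ and $\mathbb P'$ be the laws of a protocol on the Bernoulli instances $\theta$ and $\theta'$, and put*

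$$
Z=\sum_{t\le T}\sum_{p\in S}\log\frac{f(r_t^p\mid m_\theta^p(a_t))}{f(r_t^p\mid m^{p,S}_{\theta'}(a_t))}.
$$

*For every event $E$ determined by the actions of $S$, and every $x$, we have $\mathbb P(E,\,Z\le x)\le e^x\,\mathbb P'(E)$.*

*Proof.* Condition on the protocol's random seeds, so that it is deterministic. Let $y$ be the reward record of $S$, and $z$ that of the other players. The actions of $S$ are functions of $y$ alone, and hence so is

$$
q(y)=\prod_t\prod_{p\in S}f(r^p_t\mid m_{\theta'}^{p,S}(a_t)).
$$

Put $u_\theta(y,z)=\prod_t\prod_{p\notin S}f(r_t^p\mid m_\theta^p(a_t))$. Summing from the last round backwards gives $\sum_zu_\theta(y,z)=\sum_zu_{\theta'}(y,z)=1$.

Fix $y$ with $\mathbb P(y)>0$. We claim that for all $z$, $t$ and $p\in S$,

$$
f(r_t^p\mid m^p_{\theta'}(a_t))\ge f(r_t^p\mid m^{p,S}_{\theta'}(a_t))>0 .
$$

If $r_t^p=0$, this follows from $m^p_{\theta'}\le m^{p,S}_{\theta'}<1$. If $r_t^p=1$ and $a_t^p=\nu$, then $\mathbb P(y)>0$ forces $\psi^S_\nu(a_t)\le\min\{|S|,C_\nu\}$. By (T1) the total load is at most $C'_\nu$, whatever the outsiders do, so both terms equal $\mu'_\nu$.

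The claim gives $\mathbb P'(y)\ge q(y)\sum_zu_{\theta'}(y,z)=q(y)$. Since $\mathbb P(y,z)=e^Zq(y)u_\theta(y,z)$, summing over $y\in E$ and over those $z$ with $Z\le x$ proves the lemma. ∎

**Proof of Theorem 5.1, part 1.** Let $N_a$ be the number of rounds in which profile $a$ is played. Fix an optimal profile $b$, a hidden trap $(S,\theta')$ relative to $b$, and $\gamma\in(0,1/2)$. Put $J_t=\sum_{i\le t}D_{S,\theta'}(a_i)$. We first show that

$$
\mathbb P\big(N_b\ge T/K^M,\ J_T\le(1-2\gamma)\log T\big)\to0 . \tag{5}
$$

Let $E$ be the event that, in at least $T/K^M$ rounds, all members of $S$ play as in $b$. By (T2), each such round is suboptimal under $\theta'$. Consistency and Markov's inequality give $\mathbb P'(E)\le T^{-1+o(1)}$. Lemma A.1 then gives $\mathbb P(E,\,Z\le(1-\gamma)\log T)\to0$.

Given the past and $a_t$, the round-$t$ term of $Z$ has mean $D_{S,\theta'}(a_t)$. Its variance is at most $B\,D_{S,\theta'}(a_t)$ for a constant $B$, because there are finitely many profiles and the term vanishes when its mean does. The centered terms, kept only while $J_t\le\log T$, sum to a martingale of variance at most $B\log T$. By Chebyshev's inequality,

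$$
\mathbb P\big(J_T\le(1-2\gamma)\log T,\ Z>(1-\gamma)\log T\big)\le \frac B{\gamma^2\log T}.
$$

Together these bounds prove (5).

Now fix $c<c^*$. For a hidden trap, $D_{S,\theta'}$ vanishes on optimal profiles, so only suboptimal profiles matter in (2). The weights on these profiles with cost at most $c$ form a compact set, and each of them strictly violates some constraint. By compactness there are $\gamma>0$ and finitely many hidden traps such that every such $\eta$ has $\sum_a\eta_aD_{S,\theta'}(a)\le1-2\gamma$ for one of them.

Apply this to $\eta_a=N_a/\log T$. By (5), $\mathbb P(N_b\ge T/K^M,\ \mathcal R_T\le c\log T)\to0$. If $\mathcal R_T\le c\log T$ and $T$ is large, the most played profile is optimal. A union bound over $b$ therefore gives $\mathbb P(\mathcal R_T\le c\log T)\to0$, and the claim follows. ∎

### A.2 Evaluating the program

**Proof of Theorem 5.2.** Let $x_\nu(a)=\psi_\nu(a)\mathbf 1\{\psi_\nu(a)\le C_\nu\}$ count the served players on arm $\nu$, and let $o_\nu(a)=\psi_\nu(a)-x_\nu(a)$ count the overloaded ones. Since $\sum_\nu(x_\nu+o_\nu)=M$,

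$$
g_\theta(a)=\sum_{\nu<V}(\mu_\nu-\mu_V)(C_\nu-x_\nu(a))+\sum_{\nu>V}(\mu_V-\mu_\nu)x_\nu(a)+\mu_V\sum_\nu o_\nu(a). \tag{6}
$$

For feasible $\eta$, let $X_\nu$, $O_\nu$ and $Y_\nu$ be the $\eta$-weighted sums of $x_\nu$, $o_\nu$ and $\mathbf 1\{\psi_\nu=C_\nu+1\}$. Put $O=\sum_\nu O_\nu$ and $d_\nu=\mathrm{kl}(\mu_\nu,\mu_V)$.

*The centralized value.* Take $S=[M]$. Raising one mean $\mu_\nu$ with $\nu>V$ just above $\mu_V$ gives a hidden trap. So does raising one capacity $C_\nu$ with $\nu<V$ by one. Hence

$$
X_\nu d_\nu\ge1\quad(\nu>V),\qquad (C_\nu+1)\ell_\nu Y_\nu\ge1\quad(\nu<V). \tag{7}
$$

In particular $\tilde O_\nu:=O_\nu-\mathbf 1\{\nu<V\}/\ell_\nu\ge0$. Substituting (7) in (6) gives

$$
\sum_a\eta_ag_\theta(a)\ge c_{\rm cen}+\mu_V\sum_\nu\tilde O_\nu . \tag{8}
$$

For the converse, let $a^{(\nu)}$ be an optimal profile with one player moved from arm $V$ to arm $\nu$. Let $\eta^0$ give it weight $1/d_\nu$ if $\nu>V$, and weight $1/((C_\nu+1)\ell_\nu)$ if $\nu<V$. The cost of $\eta^0$ is $c_{\rm cen}$. Every hidden trap has $\psi^*(\theta')\ne\psi^*(\theta)$. It therefore has $\mu'_\nu>\mu_V$ for some $\nu>V$, or $C'_\nu>C_\nu$ for some $\nu<V$. When $S=[M]$, the weight on that $a^{(\nu)}$ satisfies the constraint. The same is true after averaging $\eta^0$ over permutations of the players.

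*Part 1.* Each of the $M-C_1$ players with $b^p\neq1$ gives a hidden trap $(\{p\},(\mu,\mathbf M))$. Summing these constraints gives $\sum_\nu O_\nu\ell_\nu\ge M-C_1$. Thus $\ell_1\sum_\nu\tilde O_\nu\ge M-C_1-(V-1)$, and (8) gives the lower bound.

For the upper bound, add to $\eta^0$ the weight $(M-V+1)/((C_1+1)\ell_1)$ on $a^{(1)}$, and average over permutations. If $S\ne[M]$, then (T1) gives $C'_\nu\ge C_\nu+1$ for all $\nu<V$. Each overloaded pull of $\nu$ by a member of $S$ therefore contributes $\ell_\nu$. Each member collects $((V-1)+(M-V+1))/M=1$ in this way, so the weights are feasible. Since $\ell_\nu\ge\mu_\nu\ge\mu_V$ for $\nu<V$, the cost is at most $L+M$.

*Parts 2 and 3, upper bounds.* Here $V=1$, so every hidden trap has $\mu'_\nu>\mu_1$ for some $\nu$. For each $p$ and each $\nu>1$, put weight $1/d_\nu$ on the profile in which $p$ alone moves to $\nu$. This is feasible and costs $ML$.

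Alternatively, let $j$ have $C_j<M$ and $\mu_j=\lambda$. Add to $\eta^0$ profiles that move either one player or exactly $C_j+1$ players to $j$. Weight them symmetrically, so that each player has weight $1/(\lambda\log2)$ alone on $j$ and the same weight overloaded on $j$. The extra cost is at most $2M\mu_1/(\lambda\log2)\le3M\mu_1/\lambda$. If $S\ne[M]$, then $C'_j\ge C_j+1$. The constraint holds because, for every $y\in(0,1)$,

$$
\mathrm{kl}(\lambda,y)+\mathrm{kl}(0,y)\ge\lambda\log(\lambda/y)+2y-\lambda\ge\lambda\log2 .
$$

*Parts 2 and 3, lower bounds.* Let $X^p_\nu$ and $O^p_\nu$ be the contributions of player $p$ to $X_\nu$ and $O_\nu$. Take $S=\{p\}$ and $C'=\mathbf M$, and raise $\mu_\nu$ just above $\mu_1$. This gives

$$
X_\nu^pd_\nu+O_\nu^p\ell_1+\sum_{j\ne\nu}O^p_j\ell_j\ge1\qquad(p\in[M],\ \nu>1). \tag{9}
$$

If $C=\mathbf M$, there are no overloads, so (9) shows that each player contributes at least $L$ to the cost. This proves part 2.

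In general, (7) and the sum of (9) over $p$ show that the cost is at least $L\max\{1,M-O\ell_1\}+\mu_1O$. Convexity of $\mathrm{kl}(\cdot,\mu_1)$ gives $d_\nu\le\ell_1(\mu_1-\mu_\nu)/\mu_1$, so $L\ge\mu_1/\ell_1$. The minimum over $O$ is therefore attained at $O\ell_1=M-1$, which gives the stated lower bound.

Finally, let $\mu_1\le1/2$, so that $\ell_\nu\le\frac32\mu_\nu$. If $O\ge M/(6\lambda)$, the cost is at least $M\mu_1/(6\lambda)$. Otherwise, sum (9) over $p$ and distinguish two cases.

- If $\mu_\nu\ge\mu_1/2$, then $O_\nu=0$ or $\ell_1\le3\lambda$. Hence $X_\nu d_\nu\ge M-3\lambda O\ge M/2$.
- If $\mu_\nu<\mu_1/2$, then $X_\nu d_\nu+\frac32\mu_1O_\nu\ge M/2$. Also $d_\nu\ge(\mu_1-\mu_\nu)^2/(2\mu_1)\ge(\mu_1-\mu_\nu)/4$.

In both cases $(\mu_1-\mu_\nu)X_\nu+6\mu_1O_\nu\ge\frac M2(\mu_1-\mu_\nu)/d_\nu$. Summing over $\nu$ shows that the cost is at least $ML/12$. Thus $c^*\ge\frac M{12}\min\{L,\mu_1/\lambda\}$. Together with $c^*\ge L$, this proves tightness. ∎

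### A.3 Analysis of CHORUS

The windows of the three phases have a deterministic total length $T_0=O(\log^3T)$. Let $\mathcal E(n)$ be the event that, for all $p$, $\nu$ and all intervals $I\subseteq[T_0]$ of length at least $n$, the average of $(X^p_{\nu,t})_{t\in I}$ is within $\varepsilon$ of $\mu_\nu$. By (3), it fails with probability at most $2MKT_0^2e^{-2n\varepsilon^2}$. Therefore

$$
\mathbb P(\mathcal E(w)^c)=o(1/T_0),\qquad \mathbb P(\mathcal E(W)^c)=o(1/T). \tag{10}
$$

We take $T$ so large that $T_0<T$ and that $6\varepsilon$ is smaller than $\mu_K$ and than every gap between two means.

**Lemma A.2.** *The profile played after round $T_0$ is optimal, except with probability $s^{O(1)}/T$.*

*Proof.* We make no assumption on the outcome of Phase 1. Call the block of $h$ *contested* if another hypothesis has a believer when the block begins.

*Step 1: a bound on loads.* Suppose that $h'$ has a believer, and let $A'$ be its set of supporters in the second vote. From then on, every member of $A'$ is a skeptic or a believer in $h'$. When the believers in $h'$ play $b(h')$, the number of believers of any kind on arm $\nu$ is therefore at most

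$$
\min\{|A'|,C_\nu^{h'}\}+M-|A'|\le C_\nu , \tag{11}
$$

by Lemma 4.2.

*Step 2: contested blocks.* In the block of $h$, no skeptic shares an arm with a believer in $h$. If the block is contested, (11) shows that a believer $p$ in $h$ is never overloaded. Her rewards under $a$ then have mean $\mu_{a^p}=m^{p,\{p\}}_{(\mu,\mathbf M)}(a)$.

If $b^p(h)$ is not the true best arm, then $(\{p\},(\mu,\mathbf M))$ is a trap for $h$. By (3) and (4), she passes each drill with conditional probability at most $e^{-\tau}$, and all drills with probability at most $1/T$. So, except with probability $M|\mathcal H|/T$, every believer in $h$ who survives a contested block of $h$ has $b^p(h)=1$.

*Step 3: uncontested blocks.* Let $S_i$ be the set of believers in $h$ when drill $i$ begins, and let $S$ be the set at the end of the block. All players outside $S_i$ are skeptics and avoid the arms used by $S_i$. Given the past, the rewards of $S_i$ in drill $i$ are thus independent, with means $m_\theta^{p,S_i}(a)$. If $(S_i,\theta)$ is a trap for $h$, then by (3) and (4) all members of $S_i$ pass with conditional probability at most $e^{-\tau}$.

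Suppose that $(S,\theta)$ is a trap for $h$. Then so is every $(S_i,\theta)$, because $S_i\supseteq S$. At most $M$ drills lose a believer, so there are $s$ drills that all current believers pass. A union bound over their positions shows that this happens with probability at most $\binom{s+M}{s}e^{-s\tau}\le(s+M)^M/T$. We exclude this event for every $h$.

*Step 4: the final believers fit an optimal profile.* Let $y$ be the load vector of the believers in Phase 3. We claim that $y\le\psi^*(\theta)$ outside the excluded events. This is trivial if there are no believers.

Suppose that some $h$ with a final believer had an uncontested block. Then all final believers lie in the set $S$ of Step 3, which is the set of supporters of $h$ in the third vote. By Lemma 4.2, $(S,\theta)$ satisfies (T1) for $h$. It is not a trap, so (T2) fails, and $y\le\psi^S(b(h))\le\psi^*(\theta)$.

Otherwise every final believer survived a contested block of her hypothesis, and sits on arm 1 by Step 2. By (11) there are at most $C_1=\psi_1^*(\theta)$ of them.

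*Step 5: seating.* Assume $\mathcal E(W)$, and now let $y$ count the believers and the settled skeptics. Suppose that $y\le\psi^*(\theta)$ when a skeptic's turn begins. Since $\sum_\nu y_\nu<M$, there is a least $\nu$ with $y_\nu<\psi_\nu^*(\theta)$. All better arms are full and give her zero. Arm $\nu$ gives her an average of at least $\mu_\nu-\varepsilon$, and every worse arm gives less. She settles on $\nu$, which preserves $y\le\psi^*(\theta)$. At the end both vectors sum to $M$, so they are equal.

By (10) and $|\mathcal H|\le(sM)^K$, the excluded events have total probability $s^{O(1)}/T$. ∎

Call $h\in\Theta$ *close* if $C^h=C$ and $\|\mu^h-\mu\|_\infty\le3\varepsilon$. A close $h$ has the same ranking, optimal profiles and traps as $\theta$.

**Lemma A.3.** *For large $T$ every close $h$ has a plan. Uniformly over close $h\in\mathcal H$, we have $\sum_aN_a^hg_\theta(a)\le(c^*+o(1))\tau$.*

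*Proof.* Fix $\gamma\in(0,1/2)$, and take $\eta$ feasible in (2) with cost at most $c^*+\gamma$. Let $\eta^{(n)}$ be $\eta$ with weight $n$ added on every optimal profile. This does not change the cost.

We claim that, for some $n$, every trap satisfies $\sum_a\eta^{(n)}_aD_{S,\theta'}(a)\ge1-\gamma$. Otherwise choose a violating trap for each $n$. Along a subsequence, $S$, $C'$ and the ranking of the means are constant, and the means converge to some $\mu^\infty\in[0,1]^K$. For each $\nu\le V$, some optimal profile puts a member of $S$ on $\nu$. Its weight tends to infinity, so $\mu^\infty_\nu=\mu_\nu$.

The function $F(\mu')=\sum_{a:\eta_a>0}\eta_aD_{S,(\mu',C')}(a)$ is convex and lower semicontinuous, so $F(\mu^\infty)\le1-\gamma$. The constant ranking agrees with that of $\mu$ on the arms $\nu\le V$. Hence there is $\mu^\circ\in(0,1)^K$ with this strict ranking and with $\mu^\circ_\nu=\mu_\nu$ for $\nu\le V$. For every $t\in(0,1]$, the means $(1-t)\mu^\infty+t\mu^\circ$ define a hidden trap. By convexity they have $F<1$ for small $t$, contradicting feasibility. Fix $n$ as in the claim.

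Next fix $\rho\in(0,1)$. Let $x\in\{0,\mu_1,\dots,\mu_K\}$, and let $z\in[0,1]$ satisfy $|z-x|\le7\varepsilon$. Write $H\le\log2$ for the binary entropy. For large $T$,

$$
z\ge(1-\rho)x,\qquad 1-z\ge(1-\rho)(1-x),\qquad H(z)\le(1-\rho)H(x)+\rho .
$$

Since $\mathrm{kl}(z,y)=z\log\frac1y+(1-z)\log\frac1{1-y}-H(z)$, it follows that $\mathrm{kl}(z,y)\ge(1-\rho)\mathrm{kl}(x,y)-\rho$ for all $y$.

Put $N_a=w+\lceil\tau\eta_a^{(n)}/(1-2\gamma)\rceil$, which lies in $[w,W]$ for large $T$. For close $h$, the left side of (4) is at least

$$
\frac{\tau}{1-2\gamma}\Big[(1-\rho)(1-\gamma)-\rho M\sum_a\eta_a^{(n)}\Big].
$$

This exceeds $\tau$ when $\rho$ is small, so $N$ is a plan for $h$.

Finally, $w=o(\tau)$, and $g_h(a)=(1+o(1))g_\theta(a)$ uniformly over $a$ and close $h$. The minimality of $N^h$ gives $\sum_aN^h_ag_\theta(a)\le(1+o(1))\tau(c^*+\gamma)/(1-2\gamma)$. Let $\gamma\to0$. ∎

**Lemma A.4.** *On $\mathcal E(w)$, the regret of the first $T_0$ rounds is at most $(c^*+o(1))\log T$.*

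*Proof.* If $p$ likes $h$, then $|m_h^p(a)-m^p_\theta(a)|\le3\varepsilon$ for all $a$. Profiles in which $p$ is alone give $\|\mu^h-\mu\|_\infty\le3\varepsilon$. If $C^h_\nu\ne C_\nu$, a profile that puts $p$ on $\nu$ with load $\min\{C_\nu,C^h_\nu\}+1$ would give a discrepancy of at least $\mu_\nu-3\varepsilon>3\varepsilon$. Thus every liked hypothesis is close. Moreover, rounding $\mu$ to the grid gives a hypothesis that everyone likes, and it belongs to $\mathcal H$ by Lemma A.3.

Phase 1 and the third vote last $O(|\mathcal H|w)=o(\log T)$ rounds in total. It remains to consider the drills and Phase 3.

*Case $C\ne\mathbf M$.* Consider a vote on a close hypothesis. If everyone supports it, everyone approves. Otherwise nobody approves, by Lemma 4.2 applied to an arm with $C_\nu<M$. Hence all players become believers in the same close $h$. They pass all drills and approve in the third vote. Outside the block of $h$, they play the optimal profile $b(h)$ in the drills and in Phase 3. By Lemma A.3, the block of $h$ costs at most $(s+M)(c^*+o(1))\tau=(c^*+o(1))\log T$.

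*Case $C=\mathbf M$.* No overload occurs. Each player $p$ becomes and remains a believer in some close $h_p$, though these hypotheses may differ. In the drills and in Phase 3 she pulls arm 1, except in her own block. There her regret is $(s+M)\Gamma_p(h_p)$, where $\Gamma_q(h)=\sum_aN_a^h(\mu_1-\mu_{a^q})$.

For close $h$ we have $\mathrm{kl}_{4\varepsilon}(m_h^q(a),\cdot)\le\mathrm{kl}(m_\theta^q(a),\cdot)$, so $N^h/\tau$ is feasible in (2). By (9), $\Gamma_q(h)\ge L\tau$ for every $q$. Lemma A.3 and $c^*=ML$ give $\sum_q\Gamma_q(h)\le(ML+o(1))\tau$. Hence $\Gamma_q(h)\le(L+o(1))\tau$ for every $q$, and the total regret is at most $(ML+o(1))\log T$. ∎

**Proof of Theorem 5.1, part 2.** By Lemmas A.2 and A.4 and by (10),

$$
\mathbb E\mathcal R_T\le(c^*+o(1))\log T+MT_0\,\mathbb P(\mathcal E(w)^c)+MT\cdot\frac{s^{O(1)}}T=(c^*+o(1))\log T .\qquad∎
$$

**Remark.** The same proofs show that $c_{\rm cen}$ is the optimal constant for a central controller. The lower bound applies to a controller when $S=[M]$. For the upper bound, impose (4) only for $S=[M]$, adopt a hypothesis only if everyone likes it, and make all players skeptics as soon as one is.

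## B THE FINITE-TIME PROTOCOL

Implied constants in this appendix are universal. Put $\Lambda=\log(2MKT^2/\delta)$. A reward of mean $\mu_\nu$ has variance at most $\mu_\nu$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every average $\bar X$ of $X^p_{\nu,t}$ over $n$ consecutive rounds satisfies

$$
|\bar X-\mu_\nu|\le\sqrt{2\mu_\nu\Lambda/n}+\Lambda/n . \tag{12}
$$

We work on this event. Play stops at round $T$, which only truncates the sums of regret below.

### B.1 Stage 1: Finding a channel

Call players $2,\dots,M$ *listeners*. For each $c\in[M-1]$, fix a cover of the listeners by $\lceil(M-1)/c\rceil$ sets of size $c$. In step $r=1,2,\dots$, put $u=2^{-r}$ and use windows of length $n=\lceil400\Lambda/u\rceil$.

1. The players rotate through the arms without meeting, spending one window on each. Player $p$ obtains averages $\hat\mu^p_\nu$, with maximum $\hat\mu_*^p$.
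2. For each $\nu$, each $c$ and each set $G$ of the cover, there is a *probe* window. Player 1 and $G$ pull $\nu$, and the others pull another arm.
3. If $\hat\mu^1_*\ge8u$, player 1 looks for an arm with $\hat\mu^1_\nu\ge2u$ on which some probe gave her only zeros. If she finds one, she *announces* $(\nu,c)$, taking the least such $c$.
4. Each probe is repeated as a *signal* window. The only change is that player 1 stays off $\nu$ in the windows of the pair she announces. A listener *accepts* $(\nu,c)$ if $\hat\mu_\nu^p\ge u$ and, as a member of some $G$, she saw only zeros in the probe and a positive reward in the signal window.
5. A player who announced or accepted enters Stage 2. Otherwise, player 1 goes *solo* if $\hat\mu^1_*\ge8u$, and a listener goes solo if $\hat\mu^p_*\ge10u$. From then on, a solo player uses only her *candidates* $\{\nu:\hat\mu^p_\nu\ge0.8\,\hat\mu_*^p\}$.

**Lemma B.1.** *Stage 1 ends within $O(KM\Lambda\log M/\mu_1)$ rounds, with one of two outcomes.*

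- *All players enter Stage 2 together, and any player can send a bit to any other at regret $O(M\Lambda)$.*
- *All players go solo. Each candidate set contains arm 1 and consists of arms of capacity $M$. In particular, $V=1$.*

*Proof.* By (12), the average over a window without overload has error at most $0.1\max\{\mu_\nu,u\}$. So an arm with $\hat\mu^p_\nu\ge u$ has $\mu_\nu\ge0.9u$, and a window on it gives only zeros if and only if it is overloaded.

Let $r^*$ be the first step with $\hat\mu^1_*\ge8u$, and put $u^*=2^{-r^*}$. Then $r^*\ge3$, and the error bounds at steps $r^*$ and $r^*-1$ give $7u^*\le\mu_1\le18u^*$. The inequality $\hat\mu^p_*\ge10u$ implies $\hat\mu^1_*\ge8u$, so nobody goes solo before the end of step $r^*$. An unannounced pair has equal loads in its probe and signal windows, and is not accepted.

Suppose that $(\nu,c)$ is announced. Then $c=C_\nu$, and every listener has $\hat\mu_\nu^p\ge u^*$. She sees load $c+1$ in the probe and load $c$ in the signal window, so she accepts. To send a bit, the receiver and $c-1$ fixed players other than the sender pull $\nu$ for one window. The sender joins them if and only if the bit is 1, and the rest stay off $\nu$. The window has length $O(\Lambda/\mu_1)$, and each round costs at most $M\mu_1$.

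Suppose instead that nothing is announced. Then every arm with $\mu_\nu\ge4u^*$ has capacity $M$. A player who goes solo in step $r^*$ has errors at most $0.1\mu_1$. Her candidates therefore include arm 1, and all have mean at least $0.62\mu_1\ge4u^*$. So solo players never affect an arm that can be overloaded. In step $r^*+1$ the remaining listeners thus still have valid estimates and accept nothing. They have $\hat\mu_*^p\ge0.9\mu_1\ge10u$, and go solo with the same guarantee.

A step has $O(KM\log M)$ windows. Summing the window lengths up to step $r^*+1$ gives the duration. ∎

### B.2 Stage 2: Elimination

The players maintain a common set $A$ of active arms, a set $\{1,\dots,m\}$ of free players, and capacity bounds $\hat C_\nu$. Initially $A=[K]$, $m=M$ and $\hat C_\nu=1$. Players who are not free stay on their assigned arms, except during communication. While $|A|>1$, the players run epochs $r=1,2,\dots$ with $\epsilon=2^{-r}$.

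1. Split $A$ into $\lceil|A|/m\rceil$ groups of at most $m$ arms. For each group, the free players spend $\lceil32\Lambda/\epsilon^2\rceil$ rounds in a fixed arrangement on $A$ that respects $\hat C$ and covers the group. For each arm of the group, one designated player on it sends everyone her average $\hat\mu_\nu$, rounded to the nearest multiple of $\epsilon$.
2. *Measure* every active arm with $\hat\mu_\nu\ge2\epsilon$ that has not been measured. For $c=1,\dots,m$, players $1,\dots,c$ pull it for $\lceil16\Lambda/\hat\mu_\nu\rceil$ rounds, while the other free players wait on another active arm. Player 1 sends everyone the largest $c$ that gave her a positive reward. This becomes $\hat C_\nu$.
3. List $\hat\mu_\nu$ with multiplicity $\hat C_\nu$ for $\nu\in A$, and let $\hat v$ be the $m$-th largest entry. Remove from $A$ all arms with $|\hat\mu_\nu-\hat v|>4\epsilon$. To each removed arm with $\hat\mu_\nu>\hat v$, permanently assign the $\hat C_\nu$ free players of largest index.

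When $|A|=1$, all free players settle on the remaining arm. A solo player runs this procedure by herself on her candidates, with $m=1$, omitting step 2 and all messages.

**Proof of Theorem 5.3.** By Lemma B.1, Stage 1 costs $O(KM^2\Lambda\log M)$. Suppose first that the players enter Stage 2 together. We show by induction that the following hold when an epoch begins.

- Arm $V$ is active. Removed arms better than $V$ are full, and removed arms worse than $V$ are empty.
- We have $\hat C\le C$ and $\sum_{\nu\in A}\hat C_\nu\ge m\ge1$.
- Every active arm has $|\mu_\nu-\mu_V|\le16\epsilon$.

They hold initially because $K\ge M$. The second property makes step 1 possible, and (12) gives $|\hat\mu_\nu-\mu_\nu|\le\epsilon$. An arm being measured has $\mu_\nu\ge\hat\mu_\nu/2$. By (12), each of its windows without overload contains a positive reward, so the result is $\min\{C_\nu,m\}$. Since $m$ never increases, this truncation does not affect the $m$-th largest entry of any later list.

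Let $\tilde v$ be defined like $\hat v$, but with the true capacities. With the true means as well, this order statistic would be $\mu_V$, so $|\tilde v-\mu_V|\le\epsilon$. If $\tilde v\ge2\epsilon$, all active arms with $\hat\mu_\nu\ge\tilde v$ have been measured, and $\hat v=\tilde v$. Otherwise $0\le\hat v\le\tilde v<2\epsilon$. In both cases $|\hat v-\mu_V|\le3\epsilon$.

It follows that arm $V$ stays active, and that every removed arm is classified on the correct side of $\mu_V$. An arm that receives players has been measured and is better than $V$. It therefore has $C_\nu<m$ and $\hat C_\nu=C_\nu$, and it is filled exactly. Since $\sum_{\nu<V}C_\nu<M$, we keep $m\ge1$. The top $m$ entries of the list belong to arms that are filled or stay active, which preserves the second property. Arms that stay active are within $8\epsilon$ of $\mu_V$, which gives the third property for the next epoch.

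The procedure thus reaches an optimal profile by the end of the first epoch with $8\epsilon<\Delta$. Its regret has three parts.

- *Sampling.* A round of step 1 costs at most $32\epsilon m$. An epoch therefore costs $O((|A|+m)\Lambda/\epsilon)$, and all epochs together cost $O(K\Lambda/\Delta)$.
- *Measuring.* A round spent on arm $\nu$ costs at most $m(\hat\mu_\nu+33\epsilon)\le18M\hat\mu_\nu$. Each arm is measured at most once, so the total is $O(KM^2\Lambda)$.
- *Communication.* The estimates of epoch $r$ take $O(KMr)$ bits between pairs of players. All capacities together take $O(KM\log M)$ bits. By Lemma B.1, the total cost is $O\big(KM^2\Lambda(\log M+\log^2(2/\Delta))\big)$.

If the players go solo, then $V=1$ and they never overload one another's candidates. The same induction with $m=1$ bounds the regret of each player by $O(K\Lambda/\Delta)$, for a total of $O(MK\Lambda/\Delta)$. ∎
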